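# Stability of Covariance Density Neural Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance Density Neural Networks (CDNNs) filter signals with the normalized exponential of a covariance matrix. Their main theoretical guarantee, due to Roy, Moshfeghi and Smith, bounds the change in output when the true covariance is replaced by a sample estimate. We prove this guarantee using the spectral theorem, Cauchy–Schwarz and Markov's inequality. The difference of two density matrices has trace zero, so pairing it with the difference of their logarithms removes the partition function. The slope of the scalar logarithm then gives the required bound. Our estimate holds for either sign of the inverse temperature $\beta$ and has no remainder term, eigengap or penalty for $\beta<0$. The published statement has a misplaced exponent and is false as printed. We prove, in stronger form, the bound at which its proof arrives.

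## 1 Introduction

CoVariance Neural Networks (VNNs) are graph neural networks whose Graph Shift Operator (GSO) is a sample covariance matrix (Sihag et al., 2022). CDNNs use the density matrix $e^{-\beta C}/\operatorname{Tr}e^{-\beta C}$ instead (Roy et al., 2026). In both models the GSO is estimated from data, so one needs to know how much estimation error reaches the output. Theorem 3 of Roy et al. answers this question for CDNNs. Its proof meets two obstacles:

1. **The partition function moves.** The exponential and its trace are perturbed separately, using Duhamel's formula. This creates exponential penalties when $\beta<0$.
2. **The eigenvectors move.** The filter is expanded to first order, and three terms are controlled with Weyl's inequality, eigenvector concentration and matrix concentration.

Each obstacle has been studied elsewhere. For the second, a Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm (Kittaneh, 1985). Cavallo et al. (2026, Lemma 1) and Cavallo & Isufi (2026) use this for precision and cumulant networks. It does not settle the CDNN case, because the scalar map $\lambda\mapsto e^{-\beta\lambda}/Z$ itself changes with the covariance.

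For the first, Abbas et al. (2025, Lemma 5.12) and Bluhm et al. (2026, Lemma 4) compare two Gibbs states through their symmetrized relative entropy and the quantum Pinsker inequality. Combining this with a polynomial filter bound (Kenlay et al., 2021) is the shortest route from existing results that we know. It leaves the work inside Pinsker's inequality, whose usual proof needs both the classical inequality and monotonicity of quantum relative entropy under measurement.

In this work, we handle both obstacles with one identity. We keep the entropy pairing and replace Pinsker's inequality by the fact that $\log$ has slope at least $1$ on $(0,1]$. This gives a Frobenius bound, and in that norm the sampling error is an ordinary variance calculation.

The underlying principle, that strong convexity of entropy makes the softmax map Lipschitz, is standard (Nesterov, 2005; Gao & Pavel, 2017). The recursion over layers is that of Gama et al. (2020). Our contribution is the resulting short proof for CDNNs and the correction of the statement. No result from these papers is assumed.

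## 2 Background and Motivation

### Overview

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\operatorname{Tr}A^\top B$, and $\|A\|_{\mathrm F}^2=\langle A,A\rangle$. The dimension is $m\ge2$. For $m=1$ the density matrix is constant and there is nothing to prove.

**Definition 1 (Covariance and Density Matrices).** Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^m$ with mean $\mu$ and covariance $C$, and let $\bar X$ be their average. Set
$$\widehat C=\frac1n\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)^\top,\qquad \delta C=\widehat C-C .$$
For $\beta\in\mathbb R$, set
$$Z=\operatorname{Tr}e^{-\beta C},\qquad P=e^{-\beta C}/Z .$$
Define $\widehat Z,\widehat P$ in the same way from $\widehat C$, and let $E=\widehat P-P$. Both density matrices have trace one and eigenvalues in $(0,1]$.

**Definition 2 (Multi-Scale CDNN).** Fix inverse temperatures $\beta_1,\dots,\beta_F$, with density matrices $P_1,\dots,P_F$. From an input $x_0$ with at most $F$ channels, the network computes
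$$x_\ell[f]=\sigma\Big(\sum_g h^{(\ell)}_{fg}(P_f)\,x_{\ell-1}[g]\Big),\qquad 1\le f\le F,\quad 1\le\ell\le L .$$
Each filter is a polynomial $h(p)=\sum_k h_kp^k$, and $\sigma$ acts entrywise. The output $\Phi$ is a channel of $x_L$, or the mean of the channels. Using $\widehat P_f$ in place of $P_f$ gives $\widehat\Phi$.

Summing or averaging channels between layers is a special case. Concatenating or summing the final channels multiplies the bounds below by $\sqrt F$ or $F$, respectively.

**Standing hypotheses.** As in Roy et al., $\sigma$ is 1-Lipschitz and every filter satisfies $|h|\le1$ on the spectra of the true and estimated density matrices. The Lipschitz constants are theirs:
$$\alpha_f=|\beta_f|\max_{h\text{ at scale }f}\ \sum_k k|h_k|,\qquad \alpha=\max_f\alpha_f .$$
The constant $Q$ bounds the input:
$$Q\ \ge\ \sum_g\|x_0[g]\|+(L-1)\sqrt m\,|\sigma(0)| .$$
For one input signal and $\sigma(0)=0$, this is their condition $\|x\|\le Q$.

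**The bound to be proved.** At a given scale put $R=\widehat Z/Z$, $b=|\beta|\|C\|$ and $\hat b=|\beta|\|\widehat C\|$. The penalty factor of Roy et al. is
$$\Gamma=\frac{G}{R}\Big(1+m\,e^{\mathbf 1_{\{\beta<0\}}b}\Big),\qquad 
G=\begin{cases}1,&\beta\ge0,\\[2pt] \dfrac{e^{\hat b}-e^{b}}{\hat b-b},&\beta<0,\end{cases}$$
where the quotient is $e^b$ if $\hat b=b$. They write $F(\beta,C,\delta C)$ for $G$. Define
$$B_f=\alpha_fQ\Big(\sqrt m\,\|\delta C\|\,\Gamma_f+\frac{m}{n^{1/2-\varepsilon}}\Big),\qquad \varepsilon\in(0,\tfrac12].$$
Their proof bounds the error of a single filter and then multiplies by $LF^{L-1}$. The resulting claim is that, with probability at least $1-n^{-2\varepsilon}-2\kappa m/n$,
$$\|\widehat\Phi-\Phi\|\le LF^{L-1}\Big(\max_fB_f+O(n^{-1})\Big). \tag{1}$$
Here $\kappa\ge0$ is the distribution-dependent constant of Sihag et al. (2022). The proof assumes both $\|X\|\le1$ (in its "Term 3") and $Z,R\ge1$ (in its Lemma 1).

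**Why not the printed formula?** The displayed theorem has right side $L\big(\prod_fB_f+O(n^{-1})\big)^{L-1}$, so the exponent falls on the error instead of the width. This agrees with (1) for $L=2$, $F=1$. In general it is false, as Appendix A.3 shows.

> **Takeaway.** The target is (1): the error of one filter, multiplied by $LF^{L-1}$.

## 3 Stability of Covariance Density Neural Networks

We first control the density matrix and a single filter.

**Lemma 1 (Error Bound for Densities and Filters).** *For all real symmetric $C,\widehat C$, every $\beta\in\mathbb R$, and every $h$ that is $\Lambda$-Lipschitz on $[0,1]$,*
$$\|E\|_{\mathrm F}\le|\beta|\,\|\delta C\|_{\mathrm F},\qquad \|h(\widehat P)-h(P)\|_{\mathrm F}\le\Lambda\,\|E\|_{\mathrm F}.$$

Passing this bound through the layers gives the main result.

**Theorem 1 (Stability of CDNNs).** *Under the standing hypotheses, for every realization of the sample,*
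$$\|\widehat\Phi-\Phi\|\le LF^{L-1}Q\,\alpha\,\|\delta C\|_{\mathrm F}. \tag{2}$$
*Moreover:*

*(a) If $\|X\|\le1$ almost surely, then for every $\varepsilon\in(0,\frac12]$, with probability at least $1-n^{-2\varepsilon}$,*
$$\|\widehat\Phi-\Phi\|\le LF^{L-1}Q\,\alpha\,\frac{2}{n^{1/2-\varepsilon}} .$$

*(b) If $Z\ge1$ at every scale, then for every realization of the sample,*
$$\|\widehat\Phi-\Phi\|\le LF^{L-1}Q\,\max_f\ \alpha_f\sqrt m\,\|\delta C\|\,\Gamma_f .$$

*In either case (1) holds, without the $O(n^{-1})$ remainder and without the loss $2\kappa m/n$ in probability.*

The last sentence follows because $2\le m$ and both terms of $B_f$ are nonnegative. Under the assumptions of Roy et al., part (a) alone therefore proves their bound. Part (b) shows that (1) also holds for unbounded data when $Z\ge 1$. Neither part needs $R\ge1$.

The bound in (a) does not depend on the spectrum of $C$, and it is free of $m$ when $\sigma(0)=0$. The inverse temperature enters only through $|\beta|$, so the exponential penalties for $\beta<0$ are unnecessary.

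The next statement is not needed for Theorem 1. It shows that a weighted form of the same argument works in operator norm, with the best constant.

**Proposition 2 (Sharp Operator-Norm Bound).** *Under the standing hypotheses,*
$$\|\widehat\Phi-\Phi\|\le\tfrac12LF^{L-1}Q\,\alpha\,\|\delta C\| ,$$
*and the constant $\frac12$ cannot be lowered.*

> **Takeaway.** The partition function shifts $\log P$ by a multiple of the identity, and the density error is orthogonal to the identity. The partition function therefore plays no part in the stability estimate (2).

## 4 Conclusions and Limitations

CDNN stability follows from one spectral identity, a recursion over layers and a variance calculation. The proof uses no derivatives or expansions of matrix functions, no eigenvalue or eigenvector perturbation theory, no quantum entropy inequality and no matrix concentration theorem.

We prove the corrected statement (1), since the printed one cannot be proved. The constants are worst-case and can be loose for a particular trained network. Part (a) assumes independent samples. For time series such as EEG, the deterministic bound (2) still applies, but $\delta C$ must be estimated separately.

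## A Appendix

Sections A.1 and A.2 contain the whole proof of the main result. Sections A.3 and A.4 are supplements.

### A.1 Proof of Lemma 1

Choose orthonormal eigenbases with $\widehat Pu_i=q_iu_i$ and $Pv_j=p_jv_j$. For a matrix $M$, write $M_{ij}=u_i^\top Mv_j$, so that $\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij}$. For any real function $\varphi$ on $(0,1]$,
$$\big(\varphi(\widehat P)-\varphi(P)\big)_{ij}=\big(\varphi(q_i)-\varphi(p_j)\big)\,u_i^\top v_j . \tag{3}$$
In particular, $E_{ij}=(q_i-p_j)\,u_i^\top v_j$.

Take $\varphi=h$. Each entry in (3) is at most $\Lambda|E_{ij}|$ in absolute value, which proves the second inequality.

Take $\varphi=\log$. On $(0,1]$ we have $(q-p)^2\le(q-p)(\log q-\log p)$. Also, $\log\widehat P-\log P=-\beta\,\delta C-\log(\widehat Z/Z)\,I$ and $\langle E,I\rangle=0$. Hence
$$\|E\|_{\mathrm F}^2\le\langle E,\log\widehat P-\log P\rangle=-\beta\langle E,\delta C\rangle\le|\beta|\,\|E\|_{\mathrm F}\,\|\delta C\|_{\mathrm F}, \tag{4}$$
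which proves the first. ∎

### A.2 Proof of Theorem 1

**Layers.** Suppose that every filter satisfies $\|h(\widehat P)-h(P)\|\le\Delta$. Let
$$s_\ell=\sum_f\|x_\ell[f]\|,\qquad d_\ell=\max_f\|\hat x_\ell[f]-x_\ell[f]\|,\qquad c=\sqrt m\,|\sigma(0)| .$$
Every filter matrix has norm at most one, so $s_\ell\le F(s_{\ell-1}+c)$. Thus $s_\ell\le F^\ell(s_0+\ell c)\le F^\ell Q$ for $\ell<L$. Writing $\widehat H\hat x-Hx=\widehat H(\hat x-x)+(\widehat H-H)x$ for each filter gives
$$d_\ell\le Fd_{\ell-1}+\Delta s_{\ell-1}\le Fd_{\ell-1}+F^{\ell-1}Q\Delta .$$
Since $d_0=0$, induction yields
$$\|\widehat\Phi-\Phi\|\le d_L\le LF^{L-1}Q\,\Delta . \tag{5}$$
A polynomial is Lipschitz on $[0,1]$ with constant $\Lambda=\sum_kk|h_k|$. By Lemma 1 we may take $\Delta=\alpha\|\delta C\|_{\mathrm F}$, which proves (2).

**Part (a).** Since $\widehat C=\frac1n\sum_kX_k(X_k-\bar X)^\top$,
$$\delta C=\frac1n\sum_{k=1}^n\big[X_k(X_k-\mu)^\top-C\big]\;-\;\bar X(\bar X-\mu)^\top .$$
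The bracketed matrices are independent and centered. Because $\|X\|\le1$, their average has mean squared Frobenius norm at most $\mathbb E\|X-\mu\|^2/n\le1/n$. The last term has Frobenius norm at most $\|\bar X-\mu\|$, whose mean square is also at most $1/n$.

Therefore $\mathbb E\|\delta C\|_{\mathrm F}^2\le4/n$, and Markov's inequality gives
$$\mathbb P\big(\|\delta C\|_{\mathrm F}>2n^{\varepsilon-1/2}\big)\le n^{-2\varepsilon}.$$
Combine this with (2).

**Part (b).** Fix a scale and put $t=|\beta|\|\delta C\|$. Lemma 1 gives $\|E\|_{\mathrm F}\le\sqrt m\,t$, and $-I\preceq E\preceq I$ gives $\|E\|_{\mathrm F}\le\sqrt m$. It remains to check the scalar inequality
$$\min(t,1)\le t\,\Gamma . \tag{6}$$

- If $\beta\ge0$, then $\widehat Z\le m$ and $Z\ge1$. So $R\le m$ and $\Gamma\ge1$.
- If $\beta<0$, then $\widehat Z\le me^{\hat b}$ and $Z\ge m$, so $R\le e^{\hat b}$. Since $\hat b-b\le t$,
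$$tG=t\int_0^1e^{\hat b-s(\hat b-b)}\,ds\ge e^{\hat b}(1-e^{-t}).$$
Hence $t\Gamma\ge2(1-e^{-t})\ge 2t/(1+t)\ge\min(t,1)$.

By Lemma 1 and (6), a filter at scale $f$ has error at most $\Lambda\sqrt m\,t\,\Gamma_f\le\alpha_f\sqrt m\,\|\delta C\|\,\Gamma_f$. Apply (5). ∎

### A.3 A Counterexample to the Printed Formula

Take $m=2$, $F=1$, $L=3$, $\beta=1$ and $\varepsilon=1/8$. Let $\sigma$ and every filter be the identity function, and let the input be $e_1$. Then $\alpha=Q=1$.

Let $X=(\xi,0)^\top$, where $\xi$ is Bernoulli with mean $1/4$. Then $C=\operatorname{diag}(v,0)$ with $v=3/16$, and $\widehat C=\operatorname{diag}(\hat v,0)$ with $\hat v=\bar\xi(1-\bar\xi)$. The outputs are
$$\Phi=(1+e^{v})^{-3}e_1,\qquad\widehat\Phi=(1+e^{\hat v})^{-3}e_1 .$$
By the central limit theorem and the delta method, $\sqrt n(\hat v-v)$ converges in law to $\mathcal N(0,3/64)$. So the event $1\le\sqrt n\,(v-\hat v)\le2$ has probability tending to a positive limit.

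On this event, $\|X\|\le1$ and $Z,R\ge1$ all hold. The function $(1+e^v)^{-3}$ has nonzero derivative, so the output error is at least a positive constant times $n^{-1/2}$. However, $B_1=O(n^{-3/8})$, so the printed right side is $O(n^{-3/4})$.

For large $n$, the printed inequality thus fails with probability bounded away from zero. Its permitted failure probability $n^{-1/4}+4\kappa/n$ tends to zero. ∎

### A.4 Proof of Proposition 2

We first show that the trace norm satisfies $\|E\|_1\le|\beta|\|\delta C\|$. This is a known Gibbs-state estimate (cf. Abbas et al., 2025). We derive it from (3) by a weighted Cauchy–Schwarz step of the kind used for quantum $\chi^2$-divergences (Temme et al., 2010).

Choose an orthogonal $W$ with $\langle W,E\rangle=\|E\|_1$, and put $w_{ij}=(q_i+p_j)/2$. The array $(W_{ij})$ is orthogonal, so $\sum_{i,j}w_{ij}W_{ij}^2=1$. Convexity of $1/x$ gives
$$\frac{2(q-p)^2}{q+p}\le(q-p)(\log q-\log p).$$
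By Cauchy–Schwarz, (3), and the equality in (4),
$$\|E\|_1^2\le\sum_{i,j}\frac{E_{ij}^2}{w_{ij}}\le\langle E,\log\widehat P-\log P\rangle=-\beta\langle E,\delta C\rangle\le|\beta|\,\|E\|_1\|\delta C\| .$$

Since $\operatorname{Tr}E=0$, the positive eigenvalues of $E$ sum to $\frac12\|E\|_1$ and the negative ones to $-\frac12\|E\|_1$. Hence $\|E\|\le\frac12|\beta|\|\delta C\|$. The identity
$$\widehat P^k-P^k=\sum_{r=0}^{k-1}\widehat P^{\,r}E\,P^{k-1-r}$$
gives $\|\widehat P^k-P^k\|\le k\|E\|$. So (5) applies with $\Delta=\frac12\alpha\|\delta C\|$.

For sharpness, take $L=F=1$, $\beta\neq0$, $\sigma$ and $h$ the identity, and input $e_1$. Let $C=I_2$ and $\widehat C=\operatorname{diag}(1+s,1-s)$ with $0<s<1$. The output error is $\frac12\tanh(|\beta|s)$, while the bound is $\frac12|\beta|s$. Their ratio tends to $1$ as $s\to0$. ∎
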